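# NON-LINEAR SYSTEM IDENTIFICATION WITHOUT OUTPUT TIME STAMPS: THE FINITE-MEMORY CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic non-linear system of finite memory is driven by an i.i.d. input, which is recorded in full. A positive fraction of the outputs is kept, in the right order but without time stamps. The kept instants are unknown and arbitrary, except that they do not depend on the signals. We determine what such data reveal. Two systems can be told apart at every positive fraction if and only if no bounded random delays make their conditional laws of an output, given the input, coincide. For systems satisfying a coprimeness condition, one algorithm, which knows only a bound on the memory, estimates the input-output correlations at the rate $n^{-1/2}$, up to a common time shift. The condition holds for every non-trivial finite-memory Hammerstein system with additive noise and finite variances. Both its impulse response and its characteristic are then recovered, at any noise level, at the usual rates for time-stamped data. The rates are uniform in the pattern of losses, with constants that depend on the system and on the fraction kept.

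**Key Words.** System identification, non-parametric approach, lost samples, identifiability, jitter, Hammerstein system.

## 1. INTRODUCTION

In this paper, we ask whether a dynamical system can be identified when nobody knows at which instants its output was measured. Greblicki and Hasiewicz [5], continuing [6], recover a Hammerstein non-linearity under very small *a priori* knowledge and admit a delay $d$. Their algorithms still need the pairs $(U_i,Y_{i+d})$. One unnoticed loss of a sample spoils all later pairs. After many losses even the spacing of the surviving outputs is unknown, so the dynamics would seem to be out of reach.

We treat all time-invariant stochastic systems of finite memory with a fully recorded i.i.d. input. The losses are independent of the signals and leave a positive fraction of the outputs. We show that there is exactly one obstruction to identification, namely a bounded random delay, or jitter (Theorem 1). We then single out a class of systems within which the jitter can be removed. Under additive noise it contains the non-trivial Hammerstein systems of finite variance, and the bounded systems whose noise-free output does not repeat its values (Theorem 2). For this class we construct correlation, kernel and orthogonal series estimates (Theorems 3-5). For instance, a finite impulse response is recovered at full time resolution from one per cent of the noisy outputs, taken at unknown instants.

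Regression with unknown pairing has been studied for linear models [14] and monotone characteristics [2]. The closest formulation is the unlabeled ordered sampling of Haghighatshoar and Caire [7]. Their guarantee concerns a linear model with a Gaussian design and a small fraction of losses, and their error bound does not vanish at a fixed noise level. Heavy losses are treated in the theory of the deletion channel. Traces of a random binary string are aligned in [10], and Jeong and Pernice [11] distinguish a random subsequence of any density from an independent string. There the losses have a known law and there is no system to identify.

Three ideas are borrowed. The quadratic statistic with a logarithmic gain adapts a device of Lacoin [12], which Chatterjee and Zeitouni [4] applied to the path detection problem of [1]. Triple products are a familiar remedy for unknown shifts [3]. Removing a common factor from coprime polynomials is the principle of blind channel identification [15].

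## 2. BACKGROUND

Let $\{U_t\}$ and $\{\xi_t\}$, $t\in\mathbb Z$, be mutually independent sequences of i.i.d. real random variables. Put $\mathbf U_t=(U_t,\dots,U_{t-r+1})$. A *system of memory $r$* has the output

$$Y_t=\Phi(\mathbf U_t;\xi_t,\dots,\xi_{t-r+1}),\tag{2.1}$$

where $\Phi$ is any real Borel function. We observe $U_1,\dots,U_n$ and the list

$$\tilde Y_j=Y_{\tau_j},\quad j=1,\dots,N,\qquad 1\le\tau_1<\dots<\tau_N\le n,\quad N\ge\alpha n,\tag{2.2}$$

where $\alpha>0$. The *pattern* $\{\tau_j\}$ is deterministic and unknown, and it may change with $n$. Random patterns independent of the signals are covered by conditioning. A constant delay in delivering the outputs does not alter the list, so it is omitted from (2.1).

All statements "in probability" and all symbols $O_P$ refer to a fixed system and a fixed $\alpha$. They hold uniformly over the patterns (2.2).

For square integrable $\chi(\mathbf U_0)$ and $\eta(Y_0)$, define

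$$c_p(\chi,\eta)=\operatorname{cov}\big(\chi(\mathbf U_0),\eta(Y_p)\big),\qquad c(z;\chi,\eta)=\sum_{|p|<r}c_p(\chi,\eta)z^p.\tag{2.3}$$

Clearly $c_p=0$ for $|p|\ge r$. We call $c(z;\chi,\eta)$ a *correlation polynomial*. Kernel and orthogonal series estimates are built from such correlations.

If the output is delayed by an independent random number $J$ of steps, every correlation polynomial is multiplied by $Ez^J$. This suggests the following notion. Two systems $Y$ and $Y'$ with the same input law have a *common jitter* if there are bounded non-negative integer random variables $J$ and $J'$, independent of the signals, such that

$$\big(\{U_t\},Y_{-J}\big)\quad\text{and}\quad\big(\{U_t\},Y'_{-J'}\big)\quad\text{have the same law.}\tag{2.4}$$

**Theorem 1**

*Consider two systems of the form (2.1) with the same input law.*

*(a) If they have no common jitter, then for every $\alpha>0$ there are tests between them whose error probabilities tend to zero, uniformly over the patterns (2.2).*

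*(b) If they have a common jitter, then for some $\alpha>0$ and all large $n$ there are random patterns (2.2), one for each system and independent of the signals, under which the two data sets have the same law.*

No structure, smoothness or moment condition is imposed. Part (b) is elementary. The substance is part (a): no other way of losing samples, however irregular, creates any further ambiguity.

## 3. THE SYSTEM

A system is called *prime* if its correlation polynomials have no common zero in $\mathbb C\setminus\{0\}$. Our main examples have additive noise:

$$Y_t=V_t+Z_t,\qquad V_t=F(\mathbf U_t).\tag{3.1}$$

Here $Z_t$ is any fixed function of $\xi_t,\dots,\xi_{t-r+1}$. Thus the noise may be white or coloured, and its law is unknown. The Hammerstein system is the case

$$V_t=\sum_{p=0}^{r-1}\lambda_p\,m(U_{t-p}),\qquad \lambda_0=1,\quad Em(U_0)=0,\tag{3.2}$$

for which we assume $0<Em^2(U_0)<\infty$ and $EZ_0^2<\infty$. The normalization in (3.2) only fixes the delay and the scale, and moves a constant into the noise. The linear part may be non-minimum phase and may have zero static gain.

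**Theorem 2**

*The system (3.1) is prime in each of the following cases:*

*(a) it is a Hammerstein system (3.2);*

*(b) $F$ is bounded and $P\{V_0=V_k\}=0$ for $k=1,\dots,r$.*

## 4. IDENTIFICATION ALGORITHMS

Enumerate as $(\chi^{(\nu)},\eta^{(\nu)})$, $\nu=1,2,\dots$, all pairs consisting of the indicator of a lower orthant in $\mathbb R^r$ with a rational vertex and the indicator of a lower half-line with a rational end. We call this list the *dictionary*, and write $c^{(\nu)}$ for its correlation polynomials. By approximation in $L^2$, every correlation polynomial lies in their finite-dimensional linear span. The norm of a polynomial is the Euclidean norm of its coefficients.

### 4.1. Pairing of the Records

A *tuning* consists of a dictionary pair $(\varphi,\psi)$ and integers $H,D,h$ such that

$$H\ge2r,\qquad D\ge8G^5,\qquad 2r\le h\le D,\qquad\text{where }G=H+10r.$$

Put $L=2^{D^5}$ and $\ell=\log 2L$. Write $\varphi_i$ for $\varphi(\mathbf U_i)$ minus its sample mean, and $\psi_j$ for $\psi(\tilde Y_j)$ minus its sample mean. Define $\chi_i$ and $\eta_j$ in the same way. Let

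$$P_i^g=\varphi_i\varphi_{i-g},\qquad Q_j=\psi_j\psi_{j-8r}.$$

Let $I_x=\{xL+1,\dots,(x+1)L\}$. A *box* is a set $B=I_x\times I_y$, identified with the point $(x,y)$. Distances between boxes are measured in the maximum norm. The algorithm uses only boxes with $x,y\ge1$ that lie in $[1,n]\times[1,N]$. For each of them compute

$$T_g(B)=\frac1{L\sqrt\ell}\sum\frac{P_i^gP_{i'}^g\,Q_jQ_{j'}}{(i'-i)+(j'-j)},\tag{4.1}$$

where the sum is over $(i,j),(i',j')\in B$ with $i'-i\ge G$ and $j'-j\ge G$. In (4.1) only, the two sample means are rounded to the nearest multiple of $L^{-4}$. The statistic compares the sample autocorrelations of two pieces of the records, so it needs no alignment inside the box.

The box is *marked* if $T_g(B)\ge D^2+1$ for some $g$ with $2r\le g\le H$. Write $(x',y')\prec(x,y)$ if $x'\le x-2$ and $y'\le y-2$. A box $B$ is *accepted* if, for every $k=1,\dots,\lceil\log n\rceil$, there are marked boxes

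$$B_1\prec\dots\prec B_k\prec B\quad\text{within distance }kD\text{ of }B.\tag{4.2}$$

Let $\mathcal A$ be the union of the accepted boxes. It does not depend on $h$. Acceptance uses only earlier parts of both records, which is what will prevent a selection bias.

### 4.2. Correlation Estimate

Define

$$\hat s=\frac1n\sum_{(i,j)\in\mathcal A}P_i^hQ_j,\qquad 
\hat S(z;\chi,\eta)=\sum_{k=2r}^{h-2r}\frac{z^k}{n}\sum_{(i,j)\in\mathcal A}P_i^hQ_j\,\chi_{i-k}\,\eta_{j-4r}.\tag{4.3}$$

The outer factors confine the unknown instant of the middle output to a finite window. As a result, $\hat S$ is close to $\pi(z)c(z;\chi,\eta)$ and $\hat s$ is close to $\pi(1)$, where the unknown polynomial $\pi$ is the same for all $\chi$ and $\eta$. We remove it in three steps.

1. Enumerate all tunings once and for all. Among the first $n$, take the first for which $|\hat s|\ge1/D$.

2. For $q=0,\dots,2r$, let $e_q$ be the infimum of
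$$|\hat s-\varpi(1)|+\max_{\nu\le n}2^{-\nu}\big\|\hat S(\cdot\,;\chi^{(\nu)},\eta^{(\nu)})-\varpi\gamma^{(\nu)}\big\|\tag{4.4}$$
over real polynomials $\varpi$ of degree at most $h$ and $\gamma^{(\nu)}$ of degree at most $q$. Take the least $q$ with $e_q\le n^{-1/4}$. Let $\hat\pi$ be the polynomial $\varpi$ of a measurably chosen candidate within $1/n$ of that infimum.

3. For any $\chi$ and $\eta$, let $\hat c(z;\chi,\eta)=\sum_{p=0}^{2r}\hat c_p(\chi,\eta)z^p$ minimize $\|\hat S(\cdot\,;\chi,\eta)-\hat\pi\hat c\|$. Put $\hat c_p=0$ for other $p$.

If a step cannot be carried out, put $\hat c=0$. The only *a priori* information used is $r$.

Let $p_0$ be the least exponent occurring in any correlation polynomial of the system, and let

$$\mathcal N^2(\chi,\eta)=\max_{p\in\mathbb Z}E\big\{\chi^2(\mathbf U_0)\big(1+\eta^2(Y_p)\big)\big\}.$$

**Theorem 3**

*Let the system (2.1) be prime and let $E\eta^2(Y_0)<\infty$. Then, for every $\alpha>0$ and any deterministic finite families $\mathcal X_n$ of functions with $\mathcal N(\chi,\eta)<\infty$,*

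$$\sum_{\chi\in\mathcal X_n}\sum_{p\in\mathbb Z}\big(\hat c_p(\chi,\eta)-c_{p+p_0}(\chi,\eta)\big)^2=O_P\Big(\frac1n\sum_{\chi\in\mathcal X_n}\mathcal N^2(\chi,\eta)\Big).$$

This is the usual bound for sample covariances of time-stamped data. In the rest of this section $\eta(y)=y$, and we omit it from the notation.

### 4.3. Kernel Estimate

Consider the Hammerstein system, and let $U_0$ have an unknown density $f$. Let $K$ be a bounded probability density with compact support. Put $\chi_u(\mathbf U_t)=b^{-1}K((u-U_t)/b)$, where $b=b(n)$, and

$$\hat m(u)=\hat c_{r-1}(\chi_u)\Big/\frac1{nb}\sum_{i=1}^nK\Big(\frac{u-U_i}{b}\Big).\tag{4.5}$$

For the linear part, enumerate the rationals as $u_1,u_2,\dots$, put $\iota_\nu(\mathbf U_t)=2^{-\nu}1\{U_t\le u_\nu\}$, and set

$$\hat\lambda_p=\sum_{\nu\le n}\hat c_{p+r-1}(\iota_\nu)\,\hat c_{r-1}(\iota_\nu)\Big/\sum_{\nu\le n}\hat c_{r-1}^{\,2}(\iota_\nu).\tag{4.6}$$

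**Theorem 4**

*For the Hammerstein system (3.2) and every $\alpha>0$,*

$$\hat\lambda_p-\lambda_p=O_P(n^{-1/2}),\qquad p=0,\dots,r-1.$$

*If $b(n)\to0$ and $nb(n)\to\infty$, then $\hat m(u)\to m(u)$ in probability whenever $f(u)>0$ and $u$ is a continuity point of $f$ and $m$. If, in addition, $K$ is even, $f$ and $m$ are twice continuously differentiable near $u$, and $b(n)=n^{-1/5}$, the error is $O_P(n^{-2/5})$.*

### 4.4. Orthogonal Series Estimate

Now let $F$ in (3.1) have no particular structure. Suppose that the input law is known and that $\phi_0=1,\phi_1,\dots$ is an orthonormal basis for it. For $\mathbf k=(k_0,\dots,k_{r-1})$ put

$$\phi_{\mathbf k}(\mathbf U_t)=\prod_p\phi_{k_p}(U_{t-p}),\qquad|\mathbf k|=\max_pk_p,\qquad F_{\mathbf k}=E\{V_0\phi_{\mathbf k}(\mathbf U_0)\}.$$

With $\bar Y$ the mean of the output record, our model of the system is

$$\hat V_t=\bar Y+\sum_{k_0\ge1,\ |\mathbf k|\le M(n)}\ \sum_{p=0}^{2r}\hat c_p(\phi_{\mathbf k})\,\phi_{\mathbf k}(\mathbf U_{t-p}).\tag{4.7}$$

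Let $\mathcal E_n$ be the mean square of $\hat V_t-V_{t+p_0}$ on a fresh input sequence, given the data.

**Theorem 5**

*Let the system (3.1) be prime, with $F$ bounded, $EZ_0=0$ and $EZ_0^2<\infty$. Let $\alpha>0$. If $M(n)\to\infty$ and $M^r(n)/n\to0$, then $\mathcal E_n\to0$ in probability. If $\sum|\mathbf k|^{2s}F_{\mathbf k}^2<\infty$ for some $s>0$, and $M(n)\asymp n^{1/(2s+r)}$, then*

$$\mathcal E_n=O_P\big(n^{-2s/(2s+r)}\big).$$

*If the system is also a Hammerstein system, keeping only $\mathbf k=(k,0,\dots,0)$ and taking $M(n)\asymp n^{1/(2s+1)}$ gives $O_P(n^{-2s/(2s+1)})$.*

These exponents are the optimal ones of ordinary non-parametric regression [13].

## 5. EXAMPLES

*1. Analytic systems.* Let $U_0$ have a density on an open interval, and let $F$ be bounded, real-analytic and non-constant on the corresponding cube. For $k\ge1$, the analytic function $V_0-V_k$ does not vanish identically. Otherwise $V_0=V_{rk}$, and $V_0$ would be independent of itself. Its zero set is therefore null, and Theorem 2(b) applies. This covers non-constant Volterra polynomials with a bounded input, and non-constant bounded Wiener and Wiener-Hammerstein systems with analytic characteristics and finite memory.

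*2. Smoothness is not enough.* Let $U_0$ be uniform on $[-1,1]$. Let $W_t$ be a non-zero $C^\infty$ function of $(U_t,U_{t-1},U_{t-2})$ which vanishes unless $U_t>0$, $U_{t-1}<0$ and $U_{t-2}<0$. Then $W_tW_{t-1}=W_tW_{t-2}=0$. Consider the noise-free systems

$$Y_t=W_t+W_{t-1},\qquad Y_t'=W_t+W_{t-2}.$$

Take $J$ uniform on $\{0,2\}$ and $J'$ uniform on $\{0,1\}$. For bounded $\eta$ with $\eta(0)=0$, both $\eta(Y_{-J})$ and $\eta(Y'_{-J'})$ have conditional mean $\frac12\sum_{p=0}^3\eta(W_{-p})$ given the input. Hence the systems have a common jitter, and sufficiently heavy losses can make them indistinguishable.

*3. A one-bit sensor.* Let $U_t$ and $Z_t$ be i.i.d. uniform on $[-1,1]$, let $0<\sum|\lambda_p|\le1$, and let

$$Y_t=\operatorname{sign}\Big(\sum_{p<r}\lambda_pU_{t-p}+Z_t\Big).$$

The conditional mean of $Y_t$ is $\sum\lambda_pU_{t-p}$, and it determines the conditional law. With $\Lambda(z)=\sum\lambda_pz^p$, condition (2.4) reads $\Lambda(z)Ez^J=\Lambda'(z)Ez^{J'}$. Theorem 1 and Pólya's theorem, stated in Section 7.2, give the following.

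**Corollary**

*Two such one-bit systems can be confused at some $\alpha>0$ if and only if the rational function $\Lambda'/\Lambda$ has no zero or pole in $(0,\infty)$ and equals $1$ at $z=1$.*

Thus, when the static gain is non-zero, exactly the gain and the positive real zeros of $\Lambda$ survive arbitrary losses. Without the quantizer, Theorem 4 recovers the whole system up to a delay.

## 6. FINAL REMARKS

For prime systems of finite memory, the order of the output samples can replace their time stamps, and the rates of Section 4 are unchanged. The correlation estimate needs no knowledge of the input law, the noise law, the signal-to-noise ratio or the pattern of losses.

The results are asymptotic. The box size $L$ is enormous, so the algorithm establishes what is possible and is not a practical recipe. No uniformity over classes of systems is claimed. Unlike [5], we do not admit infinite impulse responses, either in the system or in the noise filter. Losses in the input record and losses that depend on the signals are not treated. Finally, Theorem 1 does not determine the largest $\alpha$ at which a given pair with a common jitter can be confused.

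## 7. APPENDIX

### 7.1. Auxiliary Results

Let $\mathcal F_t$ be generated by $(U_{t'},\xi_{t'})$, $t'\le t$. The vector $\mathbf U_i$ *uses* the instants $(i-r,i]$, and $\tilde Y_j$ uses $(\tau_j-r,\tau_j]$. Families using disjoint sets of instants are independent. We call $(\tau_j,j)$ a *true pair*. A box containing a true pair is *occupied*, whether or not the algorithm uses it.

The *input variables* of the box $(x,y)$ are $\mathbf U_{i-k}$, $i\in I_x$, $0\le k\le D$. Its *output variables* are $\tilde Y_{j-k}$, $j\in I_y$, $0\le k\le8r$. Since $L\ge D+10r$, input variables belonging to values of $x$ that differ by at least 2 use disjoint instants. The same holds for output variables.

From now on, $\varphi_i,\psi_j,\chi_i,\eta_j$, and hence $P_i^g,Q_j,T_g$, are centred with the *true* means. The symbols $\hat s$ and $\hat S$ keep their meaning.

With probability tending to one, the two rounded sample means in (4.1) are within $L^{-4}$ of the true means. There are at most nine such pairs of grid values. It therefore suffices to prove the assertions for each pair separately, and we regard the rounded means as deterministic. The sum (4.1) has at most $L^4$ terms, each with eight factors bounded by 1. So the computed statistic differs from $T_g$ by at most 1.

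Let $a(z)=\sum a_pz^p=c(z;\varphi,\psi)$ and $\rho_k=\sum_pa_pa_{p+k}$. Then $|a_p|\le1$ and $|\rho_k|\le2r$.

**Lemma 1.** *Let $i_1<\dots<i_k$ and $j_1<\dots<j_k$ have consecutive differences at least $2r$. Let $f_l$ and $g_l$ be centred square integrable functions of $\mathbf U_{i_l}$ and $\tilde Y_{j_l}$, respectively. Then $E\prod_lf_lg_l=\prod_lE\{f_lg_l\}$.*

*Proof.* Factors of the same kind share no instant. The factors $f_l$ and $g_{l'}$ share an instant only if $|i_l-\tau_{j_{l'}}|<r$. By the spacing, this relation is an order-preserving partial matching. If it is perfect, it pairs $f_l$ with $g_l$, and the pairs are independent. Otherwise some centred factor is independent of all the others, and both sides vanish. □

In particular, for $g\ge2r$,

$$w^g_{ij}:=E\{P_i^gQ_j\}=a_{\tau_j-i}\,a_{\tau_{j-8r}-i+g},\qquad\sum_{i\in\mathbb Z}w_{ij}^g=\rho_{g-(\tau_j-\tau_{j-8r})}.\tag{A.1}$$

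The array $w^g$ vanishes unless $|i-\tau_j|<r$. Hence each of its rows and columns has fewer than $2r$ non-zero entries.

**Lemma 2.** *Let $a\not\equiv0$ and $\beta>0$. There are $H$ and $\varepsilon>0$ such that*

$$\max_{2r\le g\le H}\Big|\sum_t\mu_t\rho_{g-t}\Big|\ge\varepsilon$$

*for every non-negative sequence $\{\mu_t;\ t\ge8r\}$ with $\sum\mu_t\ge\beta$ and $\sum t\mu_t\le8r$.*

*Proof.* Fix $z\in(0,1)$ with $a(z)a(1/z)\ne0$. The numbers $v_g=\sum_t\mu_t\rho_{g-t}$ vanish for $g<2r$ and are bounded by $2r$. They satisfy

$$\sum_gv_gz^g=a(z)a(1/z)\sum_t\mu_tz^t.$$

By Markov's inequality, $\sum\mu_tz^t\ge(\beta/2)z^{16r/\beta}$. So the modulus of the left side has a positive lower bound independent of $\mu$. Choose $H$ so that $2r\sum_{g>H}z^g$ is less than half of this bound. □

**Lemma 3.** *(a) If the input variables of a box are independent of its output variables, the box is marked with probability at most $HG^8/D^4$.*

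*(b) Let $a\not\equiv0$ and $\beta>0$. There are $H$ and $p^*>0$ such that, for all large $D$, every used box with at least $\beta L$ true pairs is marked with probability at least $p^*$.*

*Proof.* (a) Split (4.1) into $G^4$ sums according to the residues of $i,i',j,j'$ modulo $G$. Within one residue class, distinct products $P_i^gP_{i'}^g$ are orthogonal. Indeed, if the larger indices differ, the latest factor is centred and independent of the other three. If they agree, the earliest factor has this property. The same holds for $Q_jQ_{j'}$. Under the assumed independence, the terms of each sum are therefore orthogonal. Since

$$\sum\big((i'-i)+(j'-j)\big)^{-2}\le L^2\sum_{t=2}^{2L}\frac{t-1}{t^2}\le L^2\ell,$$

we get $\|T_g\|_2\le G^4$. A mark requires $T_g\ge D^2$ for some $g\le H$, and Chebyshev's inequality gives (a).

(b) The constants in this part do not depend on $D$. We first bound $\|T_g\|_2$ without any independence between the records. For $0<z<1$ let

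$$\Xi_P(z)=\sum_{i,i'\in I_x,\ i'-i\ge G}z^{i'-i-1/2}P_i^gP_{i'}^g,$$

and define $\Xi_Q(z)$ likewise. Then $L\sqrt\ell\,T_g=\int_0^1\Xi_P\Xi_Q\,dz$.

The Burkholder and Minkowski inequalities give $\|\sum d_k\|_4^2\le C\sum\|d_k\|_4^2$ for martingale differences $d_k$; see [8, Theorem 2.10]. Apply this within each residue class, first to the sum over $i'$ and then to the inner sum over $i$. It yields

$$\|\Xi_P(z)\|_4^2\le CL\sum_{t=1}^Lz^{2t-1},$$

and the same bound holds for $\Xi_Q$. By Hölder's inequality and integration,

$$\|T_g\|_2\le C\sqrt\ell.\tag{A.2}$$

Next we bound the mean from below. The indices $j$ with $(\tau_j,j)\in B$ form an interval. Omit the first $8r$ of them, and let $L\mu_t$ count the remaining ones with $\tau_j-\tau_{j-8r}=t$. Then $\sum t\mu_t\le8r$, and $\sum\mu_t\ge\beta/2$ for large $D$. By (A.1),

$$W:=\sum_{(i,j)\in B}w_{ij}^g=L\sum_t\mu_t\rho_{g-t}+O(r^2).$$

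The error comes from the omitted indices and from those with $\tau_j$ within $r$ of an end of $I_x$. Take $H$ and $\varepsilon$ from Lemma 2, applied with $\beta/2$. For large $D$, some $g\le H$ then has $|W|\ge\varepsilon L/2$. Fix this $g$.

For integer $t$ put

$$\kappa(t)=\sum_{u\ge2}\frac{2(u-|t|)_+}{u^3-u}.$$

Since $2/(u^3-u)$ is the second difference of $1/u$, we have $\kappa(t)=1/|t|$ for $t\ne0$. Also $\kappa(0)=3/2$. By Lemma 1,

$$L\sqrt\ell\,ET_g=\frac12\sum_{(i,j),(i',j')\in B}w_{ij}^gw_{i'j'}^g\,\kappa(i+j-i'-j')+O(L).\tag{A.3}$$

Indeed, two points of the support of $w^g$ whose coordinates both differ by at least $G$ are ordered in the same way in both coordinates. There are only $O(L)$ other pairs.

The quadratic form in (A.3), with $(u-|t|)_+$ in place of $\kappa(t)$, equals

$$\sum_I\Big(\sum_{(i,j)\in B,\ i+j\in I}w_{ij}^g\Big)^2,$$

where $I$ runs over all intervals of $u$ consecutive integers. It is non-negative. For $u\le L$, at most $3L$ intervals contribute and the inner sums add up to $uW$. So the form is at least $u^2W^2/(3L)$.

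Summing over $2\le u\le L$ shows that the double sum in (A.3) is at least $W^2\ell/(3L)$. Hence $ET_g\ge\varepsilon^2\sqrt\ell/25$ for large $D$. By (A.2) and the Cauchy-Schwarz inequality,

$$P\{T_g\ge ET_g/2\}\ge(ET_g)^2/(4\|T_g\|_2^2)\ge p^*>0.$$

Finally, $\sqrt\ell\asymp D^{5/2}$, so $ET_g/2\ge D^2+2$ for large $D$. □

**Lemma 4.** *Let $a\not\equiv0$. There are $H$ and $\theta>0$ such that, for each sufficiently large $D$, the set $\mathcal A$ contains at least $\theta n$ true pairs with probability tending to one. The number $\theta$ does not depend on $D$.*

*Proof.* Put $R=n/L$ and $\beta=\alpha/4$, and take $H$ and $p^*$ from Lemma 3(b). Call a used box *rich* if it contains at least $\beta L$ true pairs.

At most $4L$ true pairs lie outside the used boxes. The occupied boxes form a non-decreasing chain, so at most $2R$ used boxes are occupied. Each contains at most $L$ true pairs. Hence, for large $n$, there are at least $\beta R$ rich boxes.

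A row or column of boxes contains at most $1/\beta$ rich ones. Greedy selection therefore gives a $\prec$-chain of at least $\beta^2R/6$ rich boxes. Suppose that $B\prec B'\prec B''$ and $(\tau_j,j)\in B'$. Then the variables of $B$ use only instants before $\tau_j$, and those of $B''$ only instants after $\tau_j$. So the marks of alternate boxes of the chain are independent. With probability tending to one, at least $p^*\beta^2R/24$ of these boxes are marked.

List the marked ones as $B_l=(x_l,y_l)$, in increasing order, and put $\sigma_l=x_l+y_l\le2R$. Call $l>\lceil\log n\rceil$ *bad* if $\sigma_l-\sigma_{l-k}>kD$ for some $k\le\lceil\log n\rceil$. Take the largest bad $l$, remove the corresponding indices $l-k+1,\dots,l$, and repeat with the indices up to $l-k$. The removed intervals are disjoint, so there are at most $2R/D$ bad indices.

Every other $B_l$ with $l>\lceil\log n\rceil$ is accepted. For large $D$, and then large $n$, this leaves at least $p^*\beta^2R/48$ accepted rich boxes. Take $\theta=p^*\beta^3/48$. □

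Define the random polynomial

$$\pi(z)=\frac1n\sum_{(i,j)\in\mathcal A}w_{ij}^h\,z^{\,i-\tau_{j-4r}}.\tag{A.4}$$

By (A.1), its exponents lie in $(3r,h-3r)$, and the moduli of its coefficients sum to at most $2r$.

**Lemma 5.** *For any system (2.1) and any fixed tuning, $\hat s=\pi(1)+O_P(n^{-1/2})$. Moreover, if $E\eta^2(Y_0)<\infty$ and $\mathcal N(\chi,\eta)<\infty$, then*

$$\|\hat S(\cdot\,;\chi,\eta)-\pi\,c(\cdot\,;\chi,\eta)\|\le n^{-1/2}\,\Omega(\eta)\,\zeta(\chi,\eta),$$

*where $\Omega$ and $\zeta$ are non-negative random variables with $E\Omega\le C(1+\|\eta(Y_0)\|_2)$ and $E\zeta^2\le C\mathcal N^2(\chi,\eta)$. The variable $\Omega$ does not depend on $\chi$, and $C$ does not depend on $n$, the pattern, $\chi$ or $\eta$.*

*Proof. Step 1: boxes far from the true pairs are rarely accepted.* Let $d(B)$ be the distance from $B=(x,y)$ to the nearest occupied box. Put

$$k=k(B)=\min\big\{\lceil\log n\rceil,\ \lfloor(d(B)-2)_+/D\rfloor\big\}.$$

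Let $A_B$ be the indicator of acceptance. Let $A'_B\ge A_B$ be the indicator of (4.2) for this single $k$, with $A'_B=1$ if $k=0$.

If the input and output variables of a box share an instant, there is an occupied box within distance 1 of it. For $k\ge1$ this happens for no box of $[x-kD,x]\times[y-kD,y]$. Hence the marks along any chain in (4.2) are independent, Lemma 3(a) applies to each of them, and $A'_B$ is independent of the variables of $B$. There are at most $\binom{kD}{k}^2\le(eD)^{2k}$ chains. Since $D\ge8G^5$,

$$EA'_B\le(e^2HG^8/D^2)^k\le e^{-2k}.$$

Thus, for every square integrable function $f$ of the variables of $B$,

$$\|A_Bf\|_2\le e^{-k(B)}\|f\|_2\le\big(n^{-1}+e^{3-d(B)/D}\big)\|f\|_2.\tag{A.5}$$

Each row and each column of boxes contains at most $L$ occupied ones. Therefore, for fixed $x$,

$$\sum_ye^{-d(x,y)/D}\le\sum_{(x',y')\text{ occupied}}\ \sum_ye^{-(|x-x'|+|y-y'|)/(2D)}\le C,$$

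and likewise for fixed $y$. So the sum of the factors in (A.5) along any row or column is bounded.

Write $\langle f\rangle=n^{-1}\sum_{\mathcal A}f_{ij}$, where $f_{ij}$ is a function of the variables of the box containing $(i,j)$. It follows that

$$\|\langle|f|\rangle\|_2\le C\max_{i,j}\|f_{ij}\|_2.\tag{A.6}$$

*Step 2: acceptance causes no bias.* Now let $k\in[2r,h-2r]$ be an exponent in (4.3). Put

$$X_{ij}=P_i^hQ_j\chi_{i-k}\eta_{j-4r},\qquad\sigma=\max(i,\tau_j).$$

Then $\|X_{ij}\|_2\le4\mathcal N(\chi,\eta)$. By Lemma 1,

$$EX_{ij}=w_{ij}^h\,c_{k-(i-\tau_{j-4r})}(\chi,\eta).$$

Hence $\langle EX\rangle$ is the coefficient of $z^k$ in $\pi c$. The product $\pi c$ has no exponents outside $[2r,h-2r]$.

For $(i,j)\in B$, the variable $A_B$ is $\mathcal F_{\sigma-L}$-measurable, and $X_{ij}$ is $\mathcal F_\sigma$-measurable. We claim that

$$E\{X_{ij}\mid\mathcal F_{\sigma-L}\}=EX_{ij}.\tag{A.7}$$

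If $\tau_j\ge i+r$, the centred factor $\psi_j$ is independent of $\mathcal F_{\sigma-L}$ and the other five factors taken together. Both sides then vanish.

If $\tau_j<i+r$, then $\sigma-L<i-h-2r$. So the three input factors, and any output factor sharing an instant with one of them, use only instants after $\sigma-L$. If each input factor shares an instant with an output factor, then all six factors are matched, and $X_{ij}$ is independent of $\mathcal F_{\sigma-L}$. Otherwise one centred input factor is independent of everything else, and both sides vanish. This proves (A.7).

Let $\Sigma_\sigma$ be the sum of $A_B(X_{ij}-EX_{ij})$ over the pairs with $\max(i,\tau_j)=\sigma$. These pairs lie in one row and one column, so Step 1 gives $\|\Sigma_\sigma\|_2\le C\mathcal N$. By (A.7), $\Sigma_\sigma$ and $\Sigma_{\sigma'}$ are orthogonal if $|\sigma-\sigma'|\ge L$. Therefore

$$\|\langle X\rangle-\langle EX\rangle\|_2\le C\mathcal Nn^{-1/2}.\tag{A.8}$$

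*Step 3: sample means.* Let $\delta_\varphi,\delta_\psi,\delta_\chi,\delta_\eta$ be the errors of the sample means. By finite dependence and $N\ge\alpha n$, each has $L^2$ norm at most $Cn^{-1/2}$ times that of the corresponding function. Put $\delta=|\delta_\varphi|+|\delta_\psi|+|\delta_\eta|$.

The coefficient of $z^k$ in $\hat S$ differs from $\langle X\rangle$ by at most

$$2\delta\,\big\langle|\chi_{i-k}|(1+|\eta_{j-4r}|)\big\rangle+|\delta_\chi|\big(\langle|\eta_{j-4r}|\rangle+\delta\langle1\rangle\big).$$

Take

$$\Omega=1+2\sqrt n\,\delta+\langle|\eta_{j-4r}|\rangle+\delta\langle1\rangle,$$

$$\zeta=\sum_k\Big(\sqrt n\,|\langle X\rangle-\langle EX\rangle|+\big\langle|\chi_{i-k}|(1+|\eta_{j-4r}|)\big\rangle+\sqrt n\,|\delta_\chi|\Big).$$

The moment bounds follow from (A.6) and (A.8). The same argument without the two middle factors gives the assertion on $\hat s$. □

It remains to describe $\pi$. Let $n\mu(t_1,t_2)$ count the indices $j$ with

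$$(\tau_j,j)\in\mathcal A,\qquad\tau_j-\tau_{j-4r}=t_1,\qquad\tau_{j-4r}-\tau_{j-8r}=t_2.$$

Let $\mathcal M_\theta$ be the set of non-negative measures on $\{4r,4r+1,\dots\}^2$ with mass at least $\theta$ and $\sum(t_1+t_2)\mu(t_1,t_2)\le8r$. This set is compact in total variation. Always $\mu\in\mathcal M_0$, and $\mu\in\mathcal M_\theta$ on the event of Lemma 4. Put

$$\pi_\mu^h(z)=\sum_tz^t\sum_{t_1,t_2}\mu(t_1,t_2)\,a_{t_1-t}\,a_{h-t-t_2}.\tag{A.9}$$

This is (A.4) with the condition $(i,j)\in\mathcal A$ replaced by $(\tau_j,j)\in\mathcal A$. The replacement matters only when $\tau_j$ is within $r$ of a multiple of $L$. Hence, for $n\ge L$,

$$\|\pi-\pi_\mu^h\|_1\le12r^2/L,\qquad\pi_\mu^h(1)=\sum\mu(t_1,t_2)\,\rho_{h-t_1-t_2},\tag{A.10}$$

where $\|\cdot\|_1$ is the sum of the moduli of the coefficients.

### 7.2. Proof of Theorem 1

(b) Let $J,J'\le M$, and take $\tau_j=j(M+r)-J_j$ for $j\le n/(M+r)$, where the $J_j$ are independent copies of $J$. Use copies of $J'$ for the second system. Consecutive instants differ by at least $r$, so the kept outputs are conditionally independent given the input. By (2.4) and stationarity, their conditional laws agree for the two systems. Take $\alpha=1/(2M+2r)$.

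(a) If $Y_0$ and $Y_0'$ have different laws, the empirical frequency of a suitable half-line gives a test. Assume therefore that their laws agree. Primes will refer to the second system.

We first note that (2.4) follows from

$$c^{(\nu)}(z)\,Ez^J=c'^{(\nu)}(z)\,Ez^{J'}\quad\text{for all }\nu.\tag{A.11}$$

Indeed, for a dictionary function $\eta$ put

$$\Delta=E\{\eta(Y_{-J})\mid\{U_t\}\}-E\{\eta(Y'_{-J'})\mid\{U_t\}\}.$$

This variable has mean zero. By (A.11), it is orthogonal to every square integrable function of any single window $\mathbf U_t$. It is itself a finite sum of such functions, so $\Delta=0$.

Since there is no common jitter, the correlation polynomials of the two systems cannot all vanish. After exchanging the systems if necessary, choose $(\varphi,\psi)$ with $a\not\equiv0$. Take $H$ and $\theta$ from Lemma 4. Consider the arrays

$$\mathbf S(\mu)=\big(\pi_\mu^h(1),\ \pi_\mu^hc^{(\nu)}\big)_{h\ge2r,\ \nu\ge1},$$

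and the arrays $\mathbf S'(\mu')$ defined in the same way for the second system. We claim that

$$\mathbf S(\mu)\ne\mathbf S'(\mu')\quad\text{for all }\mu\in\mathcal M_\theta,\ \mu'\in\mathcal M_0.\tag{A.12}$$

Suppose that equality holds for some pair. By Lemma 2 and (A.10), some $h_0$ has $\pi_\mu^{h_0}(1)=\pi'^{\,h_0}_{\mu'}(1)\ne0$. In particular, $\mu'\ne0$ and $a'\not\equiv0$. Write

$$\pi_\mu^{h_0}/\pi'^{\,h_0}_{\mu'}=R_1/R_2,$$

with coprime real polynomials normalized by $R_1(1)=R_2(1)=1$. Equality of the arrays gives

$$R_1c^{(\nu)}=R_2c'^{(\nu)}\quad\text{for all }\nu.\tag{A.13}$$

The pair $(\varphi,\psi)$ belongs to the dictionary. Hence $R_1a=R_2a'$, and $\pi_\mu^ha=\pi'^{\,h}_{\mu'}a'$ for every $h$. Consequently

$$R_2\pi_\mu^h=R_1\pi'^{\,h}_{\mu'}\quad\text{for all }h\ge2r.\tag{A.14}$$

Fix $z>0$. For $0<w<\min(1,1/z)$, formula (A.9) gives

$$\sum_{h\ge2r}w^h\pi_\mu^h(z)=a\Big(\frac1{zw}\Big)a(w)\sum_{t_1,t_2}\mu(t_1,t_2)(zw)^{t_1}w^{t_2}.$$

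The last sum is strictly positive. So the right side is non-zero for all but finitely many $w$, and the same holds for the second system. By (A.14), $R_1(z)=0$ if and only if $R_2(z)=0$. The polynomials are coprime, so neither vanishes at $z$. Thus both are positive on $(0,\infty)$.

Pólya's theorem [9, Theorem 56] implies the following: if a real polynomial is positive on $(0,\infty)$, then its product with $(1+z)^M$ has non-negative coefficients for all large $M$. Therefore $2^{-M}(1+z)^MR_1$ and $2^{-M}(1+z)^MR_2$ are, for large $M$, generating functions of bounded random variables $J$ and $J'$. By (A.13) they satisfy (A.11). This produces a common jitter, a contradiction, and (A.12) is proved.

Each coordinate of the arrays is continuous in the measure, and $\mathcal M_\theta\times\mathcal M_0$ is compact. Hence there are finitely many coordinates on which the two sets of arrays are at a positive distance $\varepsilon_0$. Neither these coordinates nor $\varepsilon_0$ depends on $D$.

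Choose $D$ larger than all values of $h$ involved and large enough for Lemma 4. Choose it also so that the error (A.10) changes the selected vector by less than $\varepsilon_0/4$. Compute the corresponding statistics (4.3). By Lemmas 4 and 5, with probability tending to one they lie within $\varepsilon_0/3$ of the set belonging to the true system. The test chooses the nearer set. □

### 7.3. Proof of Theorem 2

(a) Let $q$ be the largest index with $\lambda_q\ne0$. Choose a bounded $g$ with $Eg(U_0)=0$ and $v=E\{g(U_0)m(U_0)\}\ne0$.

If $q=0$, the functions $\chi=g(U_0)$ and $\eta(y)=y$ give the constant polynomial $v$.

If $q\ge1$, take $\chi=g(U_0)g(U_{-q})$. Expanding the square gives

$$\operatorname{cov}(\chi,Y_p^2)=2v^2\lambda_p\lambda_{p+q},$$

where $\lambda_p=0$ outside $0\le p\le q$. This is non-zero only for $p=0$. Truncating $y^2$ shows that a non-zero constant lies in the closure of the span of the correlation polynomials. That span is closed, so there is no common zero.

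(b) Suppose that $z\ne0$ is a common zero. Consider the complex measure on $\mathbb R^2$

$$\mathfrak m=\sum_{|p|<r}z^p\big[\operatorname{Law}(V_0,V_p)-\operatorname{Law}(V_0,V_r)\big].$$

Extend (2.3) bilinearly to $\chi=e^{\mathrm i\omega'V_0}$ and $\eta(y)=e^{\mathrm i\omega y}$. Then

$$0=c(z;\chi,\eta)=Ee^{\mathrm i\omega Z_0}\cdot\hat{\mathfrak m}(\omega',\omega),$$

where $\hat{\mathfrak m}$ is the Fourier transform of $\mathfrak m$. The first factor is non-zero for small $\omega$. The second is entire, since $V_0$ is bounded. Hence $\mathfrak m=0$. However, among the laws in the sum only $\operatorname{Law}(V_0,V_0)$ charges the diagonal, so $\mathfrak m$ gives the diagonal mass 1. This is a contradiction. □

### 7.4. Proof of Theorem 3

*Choice of the tuning.* A prime system has a dictionary pair with $a\not\equiv0$. Take $H$ and $\theta$ from Lemma 4. Lemma 2, applied with $\beta=\theta$, gives numbers $H'$ and $\varepsilon$. Fix a large $D\ge H'$. By (A.10), with probability tending to one, some $h\le H'$ has

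$$|\pi(1)|\ge\varepsilon-12r^2/L\ge2/D.$$

By Lemma 5, step 1 therefore stops within a fixed finite list of tunings, with probability tending to one. It suffices to treat each tuning of this list on the event $|\hat s|\ge1/D$. On that event we may also assume that $|\pi(1)|\ge1/(2D)$.

*Estimation of $\pi$.* Put $\tilde c=z^{-p_0}c$ and $\tilde\pi=z^{p_0}\pi$. These are ordinary polynomials, $\deg\tilde\pi\le h$, and $\tilde\pi\tilde c=\pi c$. Let $q_0<2r$ be the largest degree of the $\tilde c^{(\nu)}$.

For the variables $\Omega_\nu,\zeta_\nu$ that Lemma 5 attaches to the dictionary, $E\sum_\nu(2^{-\nu}\Omega_\nu\zeta_\nu)^{1/2}\le C$. So the candidate $\varpi=\tilde\pi$, $\gamma^{(\nu)}=\tilde c^{(\nu)}$ gives (4.4) a value $e^*=O_P(n^{-1/2})$. In particular, $e_{q_0}\le e^*$.

The $\tilde c^{(\nu)}$ have no common complex zero, by primeness and the definition of $p_0$. By Bézout's identity, there are a number $\nu_0$ and fixed real polynomials $g^{(\nu)}$ with

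$$\sum_{\nu\le\nu_0}g^{(\nu)}\tilde c^{(\nu)}=1.$$

Enlarge $\nu_0$ so that one of these $\tilde c^{(\nu)}$ has degree $q_0$. We shall use the relation $\|f_1f_2\|\asymp\|f_1\|\|f_2\|$ for polynomials of bounded degree, which follows from compactness of the unit spheres.

Take any candidate with $q\le q_0$, and let $\epsilon$ be its value of (4.4) plus $e^*$. Then

$$\varpi(1)=\pi(1)+O(\epsilon),\qquad\varpi\gamma^{(\nu)}=\tilde\pi\tilde c^{(\nu)}+O(\epsilon)\quad(\nu\le\nu_0).$$

Put $\Gamma=\sum_{\nu\le\nu_0}g^{(\nu)}\gamma^{(\nu)}$. Then $\varpi\Gamma=\tilde\pi+O(\epsilon)$, and hence

$$\|\gamma^{(\nu)}-\Gamma\tilde c^{(\nu)}\|=O(\epsilon/\|\varpi\|).$$

Use this for a $\nu$ with $\deg\tilde c^{(\nu)}=q_0$, and compare coefficients from the highest degree downwards. All coefficients $\Gamma_k$ with $k>q-q_0$ are seen to be $O(\epsilon/\|\varpi\|)$.

If $q<q_0$, it follows that $\tilde\pi=O(\epsilon)$. Since $|\pi(1)|\ge1/(2D)$, the number $\epsilon$ is then bounded away from zero. Hence step 2 selects $q_0$ with probability tending to one.

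If $q=q_0$, it follows that $\Gamma_0\varpi=\tilde\pi+O(\epsilon)$. For small $\epsilon$, evaluation at $z=1$ gives $\Gamma_0=1+O(\epsilon)$. Applied to the selected candidate, this yields

$$\|\hat\pi-\tilde\pi\|=O_P(n^{-1/2}).$$

*Deconvolution.* By step 3,

$$\|\hat\pi(\hat c-\tilde c)\|\le2\|\hat S-\hat\pi\tilde c\|\le2\|\hat S-\pi c\|+C\|\hat\pi-\tilde\pi\|\,\|\tilde c\|.$$

Here $\|\tilde c\|\le C\mathcal N(\chi,\eta)$, and $\|\hat\pi\|$ is bounded away from zero with probability tending to one. By Lemma 5,

$$\|\hat c-\tilde c\|\le O_P(1)\,n^{-1/2}\big(\zeta(\chi,\eta)+\mathcal N(\chi,\eta)\big),$$

where the factor $O_P(1)$ does not depend on $\chi$. Square, sum over $\mathcal X_n$, and apply Markov's inequality to $\sum\zeta^2$. □

### 7.5. Proof of Theorem 4

The system is prime by Theorem 2(a). Since $\operatorname{cov}(m(U_{1-r}),Y_{1-r})\ne0$, we have $p_0=1-r$. For a function $\chi$ of $U_0$ alone,

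$$c_p(\chi)=\lambda_p\,E\{\chi\,m(U_0)\}.$$

The sequence $v_\nu=E\{\iota_\nu m(U_0)\}$ is square summable. It is not zero, since $m(U_0)$ is not almost surely zero. Also $\sum_\nu\mathcal N^2(\iota_\nu)<\infty$. By Theorem 3, the vector $(\hat c_{p+r-1}(\iota_\nu))_{\nu\le n}$ is within $O_P(n^{-1/2})$ of $\lambda_p(v_\nu)_{\nu\le n}$. Since $\lambda_0=1$, this gives the assertion on (4.6).

For the kernel, $f$ and $m$ are bounded near $u$, so

$$\mathcal N^2(\chi_u)\le CE\{\chi_u^2(1+m^2(U_0))\}=O(1/b).$$

By Theorem 3, the numerator of (4.5) equals

$$\int K(v)\,(mf)(u-bv)\,dv+O_P\big((nb)^{-1/2}\big).$$

The denominator has the same form, with $f$ in place of $mf$. Continuity gives the convergence. Under the additional assumptions, Taylor's formula bounds both biases by $O(b^2)$, which gives the rate. □

### 7.6. Proof of Theorem 5

The variables $\phi_{\mathbf k}(\mathbf U_{t-p})$, with $k_0\ge1$ and $p\in\mathbb Z$, are orthonormal. They include every non-constant product of basis functions within a window of length $r$. Hence

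$$V_{t+p_0}=EV_0+\sum_{k_0\ge1}\sum_pc_{p+p_0}(\phi_{\mathbf k})\,\phi_{\mathbf k}(\mathbf U_{t-p}).$$

The conditional second moment of $Y_0$ given the input is bounded. So $\mathcal N^2(\phi_{\mathbf k})\le C$ for all $\mathbf k$. Also $\bar Y-EV_0=O_P(n^{-1/2})$. Parseval's identity and Theorem 3 give

$$\mathcal E_n=O_P\big(M^r(n)/n\big)+\sum_{|\mathbf k|>M(n)}F_{\mathbf k}^2.$$

The last sum tends to zero, and it is $O(M^{-2s}(n))$ under the smoothness assumption. For a Hammerstein system, only $\mathbf k=(k,0,\dots,0)$ occurs in the expansion, and the first term becomes $O_P(M(n)/n)$. □

## 8. REFERENCES

1. Arias-Castro E., Candès E. J., Helgason H., Zeitouni O.: Searching for a trail of evidence in a maze, Ann. Statist., vol. 36, 2008, pp. 1726-1757
2. Balabdaoui F., Doss C. R., Durot C.: Unlinked monotone regression, J. Mach. Learn. Res., vol. 22, 2021, pp. 1-60
3. Bendory T., Boumal N., Ma C., Zhao Z., Singer A.: Bispectrum inversion with application to multireference alignment, IEEE Trans. Signal Process., vol. 66, 2018, pp. 1037-1050
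4. Chatterjee S., Zeitouni O.: Thresholds for detecting an anomalous path from noisy environments, Ann. Appl. Probab., vol. 28, 2018, pp. 2635-2663
5. Greblicki W., Hasiewicz Z.: Non-linear system identification under small *a priori* knowledge, Proc. 5th Int. Symp. on Methods and Models in Automation and Robotics - MMAR'98, Międzyzdroje, 1998
6. Greblicki W., Pawlak M.: Identification of discrete Hammerstein systems using kernel regression estimates, IEEE Trans. Autom. Control, vol. 31, 1986, pp. 74-77
7. Haghighatshoar S., Caire G.: Signal recovery from unlabeled samples, IEEE Trans. Signal Process., vol. 66, 2018, pp. 1242-1257
8. Hall P., Heyde C. C.: Martingale limit theory and its application, Academic Press, New York, 1980
9. Hardy G. H., Littlewood J. E., Pólya G.: Inequalities, 2nd ed., Cambridge University Press, 1952
10. Holden N., Pemantle R., Peres Y., Zhai A.: Subpolynomial trace reconstruction for random strings and arbitrary deletion probability, arXiv:1801.04783
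11. Jeong R., Pernice F.: The random subsequence model and uniform codes for the deletion channel, arXiv:2604.07234, 2026
12. Lacoin H.: New bounds for the free energy of directed polymers in dimension 1+1 and 1+2, Comm. Math. Phys., vol. 294, 2010, pp. 471-503
13. Stone C. J.: Optimal global rates of convergence for nonparametric regression, Ann. Statist., vol. 10, 1982, pp. 1040-1053
14. Unnikrishnan J., Haghighatshoar S., Vetterli M.: Unlabeled sensing with random linear measurements, IEEE Trans. Inform. Theory, vol. 64, 2018, pp. 3237-3253
15. Xu G., Liu H., Tong L., Kailath T.: A least-squares approach to blind channel identification, IEEE Trans. Signal Process., vol. 43, 1995, pp. 2982-2993
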